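# The nearest Pareto point hypothesis in stochastic multiple gradient descent: when one sample is enough

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Multiobjective stochastic optimization; Multiple gradient descent algorithm; Invariant sets; Curves with increasing chords

## Abstract

The convergence proof of the Stochastic Multiple Gradient Descent Algorithm (*SMGDA*) assumes that moving to the nearest Pareto point improves almost every sample of every objective, by an amount quadratic in the distance. In this article we ask which problems have this property. For convex differentiable samples and a compact Pareto set, we prove that it forces almost every single sample to determine the Pareto set of the expected problem exactly. If the expected objectives are also smooth and strongly convex, with affinely independent gradients on the Pareto set, this set is the Pareto stationary set of almost every sample. An example with four objectives shows that the independence cannot be omitted. When in addition the sample gradients are uniformly Lipschitz, *SMGDA* with one sample per iteration and a small constant step converges linearly to a single Pareto point.

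We also describe the Pareto sets allowed by the hypothesis for smooth strongly convex expected objectives. With two objectives they are exactly the points and the $C^{1,1}$ arcs with strictly increasing chords. With $m$ objectives and affinely independent gradients, their largest normalized volume is of order $(\log\kappa)^{(m-1)/2}$, where $\kappa$ is the condition number. Without the hypothesis the order $\kappa^{(m-1)/2}$ occurs.

## 1. Introduction

A design problem with uncertain parameters and conflicting criteria is often posed as the simultaneous minimization of several expectations. Two families of methods are available. Sample average approximation solves a deterministic problem built from many scenarios, and its solutions approach the Pareto set as their number grows (Bonnel & Collonge, 2014; Fliege & Xu, 2011). Stochastic approximation uses a new scenario at each iteration. The *SMGDA* algorithm of Mercier, Poirion, and Désidéri (2018) belongs to the second family. It applies the common descent vector of Fliege and Svaiter (2000) and Désidéri (2012) to sampled gradients, and its mean square distance to the Pareto set is shown to be $O(1/k)$ after $k$ iterations.

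That proof rests on the hypothesis labelled H5 by its authors: if $x^\perp$ is a Pareto point nearest to $x$, then almost every sample of every objective is smaller at $x^\perp$ than at $x$, by a multiple of $\|x-x^\perp\|^2$. Later work has set H5 aside. Liu and Vicente (2024) found the assumptions too strong and showed that the sampled direction is biased, and Zhou et al. (2022) gave a convex problem on which convergence fails. Convergence is recovered with growing batches (Chen, 2026; Liu & Vicente, 2024) or with modified directions (Chen, Fernando, Ying, & Chen, 2024; Fernando et al., 2023; Xiao, Ban, & Ji, 2023). Linear rates have been obtained for finite sums by variance reduction (Liu et al., 2025). To our knowledge, the class of problems which satisfy H5 has not been studied.

With one objective, H5 makes all samples share their minimizers. This is the interpolation regime, in which the stochastic gradient algorithm converges linearly (Ma, Bassily, & Belkin, 2018). With several objectives the situation is less clear. The hypothesis is empty at Pareto points, so it seems to leave the samples free to prefer different parts of the Pareto set.

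In this paper we show how little freedom is left. Throughout, the samples are convex and differentiable, the Pareto set is compact, and H5 holds.

- Almost every sample determines the Pareto set of the expected problem (Theorem 1).
- For smooth strongly convex expected objectives satisfying a rank condition, that set is the Pareto stationary set of the sample (Theorem 2). The rank condition is automatic for two objectives with distinct minimizers.
- If moreover the sample gradients are uniformly Lipschitz, the unmodified algorithm converges linearly to one point, with a constant step and no batching (Theorem 3).
- For two smooth strongly convex expected objectives, the possible Pareto sets are characterized through the increasing chord property of Larman and McMullen (1972) (Theorem 4). For $m$ such objectives, under the rank condition, we find the sharp order of their volume in the condition number (Theorem 5).

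The paper is organized as follows. Section 2 recalls the relation between nearest points and gradient flows. Section 3 states the stochastic problem and proves the first three theorems. Section 4 describes the admissible Pareto sets and shows that the rank condition cannot be removed from Theorem 2.

## 2. Gradient flows and Pareto sets

### 2.1. Multiobjective problem statement

Let $F_1,\dots,F_m$ be convex differentiable functions on $\mathbb R^n$, hence of class $C^1$. We write $\Delta$ for the unit simplex of $\mathbb R^m$, $\Delta_S$ for its face supported by a nonempty set $S$ of indices, and $F_\lambda=\sum_j\lambda_jF_j$. The Pareto set is $\mathcal P$, and that of the subfamily $(F_j)_{j\in S}$ is $\mathcal P_S$. Every $p\in\mathcal P$ has a *multiplier*, that is, a vector $\lambda\in\Delta$ with $\nabla F_\lambda(p)=0$.

When the $F_j$ are strongly convex, $\mathcal P_S$ is the compact set formed by the minimizers of the $F_\lambda$, $\lambda\in\Delta_S$. The minimizer of $F_j$ is then denoted $a_j$. The class of $\mu$-strongly convex functions with $L$-Lipschitz gradient is $\mathcal F_{\mu,L}$, and $\kappa=L/\mu$.

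A convex differentiable function $h$ has a gradient flow $\phi^h_t$, $t\ge0$, which solves $\dot z=-\nabla h(z)$. If $h$ is $\mu$-strongly convex with $\mu\ge0$, and $v=\|\dot z\|$ is the speed along a trajectory, then (Brezis, 1973)

$$\|\phi^h_t(x)-\phi^h_t(y)\|\le e^{-\mu t}\|x-y\|,\qquad v(s+t)\le e^{-\mu t}v(s).\tag{1}$$

### 2.2. Normal pairs and two lemmas

Let $K\subset\mathbb R^n$ be nonempty and compact, and let $d(x,K)$ be the distance from $x$ to $K$.

**Definition 1.** A *normal pair* of $K$ is a pair $(p,\nu)$ with $p\in K$ and $d(p+\nu,K)=\|\nu\|$. The *tangent cone* $T_K(p)$ is the set of limits of $(q_k-p)/t_k$ with $q_k\in K$ and $t_k\downarrow0$. A convex differentiable function $h$ *preserves* $K$ if $\langle\nabla h(p),\nu\rangle\ge0$ for every normal pair.

Nonnegative combinations of functions preserving $K$ also preserve $K$. If $(p,\nu)$ is a normal pair and $0<t<1$, then $p$ is the only point of $K$ nearest to $p+t\nu$.

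Along a locally Lipschitz curve $y$ we have, for almost every $t$ and any point $p\in K$ nearest to $y(t)$,

$$\frac{d}{dt}\,d(y,K)^2=2\langle\dot y,y-p\rangle.\tag{2}$$

Indeed, the function $s\mapsto\|y(s)-p\|^2-d(y(s),K)^2$ is nonnegative and vanishes at $s=t$.

The first lemma is a form of the invariance criterion of Nagumo (1942) and Brezis (1970).

**Lemma 1.** *For a convex differentiable function $h$, the following are equivalent:*

1. *$h$ preserves $K$;*
2. *$h(p)\le h(p+\nu)$ for every normal pair;*
3. *$\phi^h_t(K)\subset K$ for all $t\ge0$;*
4. *$-\nabla h(p)\in T_K(p)$ for all $p\in K$.*

*If they hold and $h$ is $\mu$-strongly convex with $\mu>0$, then its minimizer lies in $K$, and $h(p+\nu)-h(p)\ge\frac\mu2\|\nu\|^2$ for every normal pair.*

**Proof.** Convexity gives 1 ⇒ 2. For the converse, apply 2 to $(p,t\nu)$ and let $t\to0$.

Under 1, formula (2) and the monotonicity of $\nabla h$ give, along the flow,

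$$\frac d{dt}d(z,K)^2\le-2\langle\nabla h(p),z-p\rangle\le0,$$

which proves 3. Differentiating at $t=0$ gives 3 ⇒ 4. A normal pair satisfies $2\langle q-p,\nu\rangle\le\|q-p\|^2$ for all $q\in K$, so tangent vectors have a nonpositive product with $\nu$. Hence 4 ⇒ 1.

The last two assertions follow from the convergence of the flow to the minimizer and from the strong convexity inequality at $p$. □

**Lemma 2.** *Let the $F_j$ be strongly convex. If $\psi:\Delta\to\mathbb R^n$ is continuous and $\psi(\Delta_S)\subset\mathcal P_S$ for every $S$, then $\psi(\Delta)=\mathcal P$.*

**Proof.** Fix $y\in\mathcal P$ and consider the closed sets $C_j=\{\lambda:F_j(\psi(\lambda))\le F_j(y)\}$. A point of $\mathcal P_S$ is not dominated by $y$ for the objectives in $S$. Hence $\Delta_S\subset\bigcup_{j\in S}C_j$ for every $S$.

By the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929), closed sets with this property have a common point $\lambda$. Since $y$ is the unique minimizer of some $F_\beta$, $\beta\in\Delta$, we obtain $\psi(\lambda)=y$. □

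## 3. The stochastic problem under the nearest Pareto point hypothesis

### 3.1. Prerequisites

Two further published results will be used.

**Theorem A** (viability; Clarke, Ledyaev, Stern, & Wolenski, 1998, Chapter 4). *Let $\Phi$ be a bounded upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose that $\min_{v\in\Phi(p)}\langle v,\nu\rangle\le0$ for every normal pair of $K$. Then every point of $K$ is the initial point of a solution of $\dot y\in\Phi(y)$ which stays in $K$ for all $t\ge0$.*

**Theorem B** (Azagra, Le Gruyer, & Mudarra, 2018, Theorem 2.4). *Let $E\subset\mathbb R^n$, $g:E\to\mathbb R$ and $V:E\to\mathbb R^n$ satisfy*

$$g(x)-g(y)-\langle V(y),x-y\rangle\ge\frac1{2M}\|V(x)-V(y)\|^2,\qquad x,y\in E.$$

*Then $g$ has a convex extension to $\mathbb R^n$ whose gradient is $M$-Lipschitz and equals $V$ on $E$.*

### 3.2. Problem statement

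Let $W$ be a random variable. From now on $F_j(x)=\mathbb E[f_j(x,W)]$, and $x^\perp$ is a chosen point of $\mathcal P$ nearest to $x$. The common descent vector $\xi^\star(x,w)$ is the element of least Euclidean norm in the convex hull of the gradients $\nabla f_j(x,w)$. Given independent copies $W_k$ of $W$, the *SMGDA* iteration is

$$X_k=X_{k-1}-\epsilon_k\,\xi^\star(X_{k-1},W_k).\tag{3}$$

The *basic hypotheses* are the following, with the labels of Mercier et al. (2018).

- **H1** The Pareto set $\mathcal P$ is nonempty and compact.
- **H2** The variables $f_j(x,W)$ are integrable for all $x$ and $j$.
- **H3** Almost surely, the functions $f_j(\cdot,W)$ are convex and differentiable.
- **H5** There is $c>0$ such that, for all $x$ and $j$,
$$f_j(x,W)-f_j(x^\perp,W)\ge\frac c2\|x-x^\perp\|^2\quad a.s.$$

We have added compactness to H1 and dropped the hypothesis H4 of uniformly bounded gradients. Together with H5, that hypothesis would make $d(\cdot,\mathcal P)$ bounded on $\mathbb R^n$, which excludes every bounded Pareto set.

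Convexity and dominated convergence show that $F_j$ is differentiable, with $\nabla F_j=\mathbb E[\nabla f_j(\cdot,W)]$. Some results need further assumptions.

- **A1** Each $F_j$ belongs to $\mathcal F_{\mu,L}$, with $\mu>0$.
- **A2** At every $p\in\mathcal P$, the vectors $\nabla F_1(p),\dots,\nabla F_m(p)$ are affinely independent.
- **A3** Almost surely, the gradients $\nabla f_j(\cdot,W)$ are $L$-Lipschitz.

Assumption A2 is the usual rank condition under which the Pareto set is a curved simplex (Hamada et al., 2020). For $m=2$ it follows from A1 when $a_1\ne a_2$.

**Proposition 1.** *Under the basic hypotheses, almost every $w$ has the following property. For all normal pairs $(p,\nu)$ of $\mathcal P$, all multipliers $\lambda$ of $p$ and all $j$,*

$$f_j(p+\nu,w)-f_j(p,w)\ge\frac c2\|\nu\|^2,\qquad\langle\nabla f_j(p,w),\nu\rangle\ge0,\qquad\lambda_j\langle\nabla f_j(p,w),\nu\rangle=0.\tag{4}$$

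*In particular, the $f_j(\cdot,w)$ and the $F_j$ preserve $\mathcal P$.*

**Proof.** Fix a triple $(p,\nu,\lambda)$. For rational $t\in(0,1)$ we have $(p+t\nu)^\perp=p$, so H5 applies. Letting $t\to1$ and $t\to0$ gives the first two relations almost surely.

The variable $\sum_j\lambda_j\langle\nabla f_j(p,W),\nu\rangle$ is thus a sum of nonnegative terms. Its expectation is $\langle\nabla F_\lambda(p),\nu\rangle=0$, which gives the third relation.

The set of triples has a countable dense subset, and all three relations pass to the limit. One null set therefore serves for all triples. □

By convexity, the first relation gives the inequality used in the original convergence proof:

$$\langle\nabla f_j(x,w),x-x^\perp\rangle\ge\frac c2\,d(x,\mathcal P)^2,\qquad x\in\mathbb R^n.\tag{5}$$

The third relation in (4) is the source of what follows. For an objective with positive multiplier, the sample gradient has no component along any normal.

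### 3.3. Proofs of the one-sample properties

#### 3.3.1. One sample determines the Pareto set

Let $\mathcal B(w)$ be the set of initial points of bounded solutions on $[0,\infty)$ of the ascent inclusion

$$\dot y\in\operatorname{conv}\{\nabla f_1(y,w),\dots,\nabla f_m(y,w)\}.\tag{6}$$

This set depends on the sample $w$ alone, and not on the distribution of $W$.

**Theorem 1.** *Under the basic hypotheses, $\mathcal B(W)=\mathcal P$ almost surely.*

*Conversely, suppose that H1–H3 hold, that the samples are almost surely $\mu$-strongly convex for some $\mu>0$, and that $\mathcal B(W)=\mathcal P$ almost surely. Then H5 holds with $c=\mu$.*

**Proof.** Fix $w$ as in Proposition 1. By (2) and (5), every solution of (6) satisfies

$$\frac d{dt}d(y,\mathcal P)^2\ge c\,d(y,\mathcal P)^2.$$

A solution starting outside $\mathcal P$ is therefore unbounded, and $\mathcal B(w)\subset\mathcal P$.

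Let $\pi$ be the projection onto a closed ball containing $\mathcal P$, and set $\Phi(y)=\operatorname{conv}\{\nabla f_j(\pi(y),w)\}_j$. Given a normal pair $(p,\nu)$, choose a multiplier $\lambda$ of $p$ and an index $j$ with $\lambda_j>0$. By (4), $\langle\nabla f_j(p,w),\nu\rangle=0$. Theorem A then provides, from each point of $\mathcal P$, a solution which stays in $\mathcal P$. It solves (6), so $\mathcal P\subset\mathcal B(w)$.

For the converse, let $x\in\mathcal B(w)$ and $h=f_j(\cdot,w)$. Follow $s\mapsto\phi^h_{t-s}(x)$ for $0\le s\le t$, and then a bounded solution issued from $x$. This shows that $\phi^h_t(x)\in\mathcal B(w)$. If $\mathcal B(w)=\mathcal P$, then $h$ preserves $\mathcal P$ and Lemma 1 gives H5. □

**Remark 1.** For $\mu$-strongly convex samples the reconstruction is quantitative. Let $R_t$ be the set of points reached at time $t$ from $x_0$ by $\dot z=-\sum_j\alpha_j(s)\nabla f_j(z,w)$, for all measurable weights $\alpha(s)\in\Delta$. The Hausdorff distance between $R_t$ and $\mathcal P$ is at most $e^{-\mu t}\max_{p\in\mathcal P}\|x_0-p\|$.

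Indeed, (2) and (4) give $d(z(t),\mathcal P)\le e^{-\mu t}d(x_0,\mathcal P)$. In the other direction, reversing a solution of (6) contained in $\mathcal P$ shows that any $p\in\mathcal P$ is reached at time $t$ from a point of $\mathcal P$. Using the same weights from $x_0$ contracts the initial distance by $e^{-\mu t}$.

#### 3.3.2. The Pareto stationary set of a sample

Under the rank condition, $\mathcal B(w)$ can be replaced by a more familiar set. The main step is to show that invariance passes to subfamilies of objectives.

**Proposition 2.** *Assume the basic hypotheses, A1 and A2. For almost every $w$, every $S$ and every $j\in S$, the functions $f_j(\cdot,w)$ and $F_j$ preserve $\mathcal P_S$.*

**Proof.** Assumptions A1 and A2 pass to subfamilies, and the assertion on $F_j$ follows from that on the samples by taking expectations. By Proposition 1 and downward induction, it is enough to prove the following: if the sample functions of a family almost surely preserve its Pareto set $\mathcal P$, the same holds after one objective $i$ is removed. Let $S$ be the set of remaining indices.

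Let $G(p)$ be the matrix with columns $\nabla F_j(p)$, and let $Z=\{u\in\mathbb R^m:\sum_ju_j=0\}$. By A2 and compactness, there is $\sigma>0$ such that

$$\|G(p)u\|\ge\sigma\|u\|,\qquad p\in\mathcal P,\ u\in Z.$$

Hence the multiplier $\lambda(p)$ is unique and depends continuously on $p$, and $\mathcal P_S=\{p\in\mathcal P:\lambda_i(p)=0\}$.

*Step 1: the tangent cone.* We claim that for $p\in\mathcal P_S$,

$$T_{\mathcal P}(p)\subset\{-G(p)u:\ u\in Z,\ u_i\ge0\}.\tag{7}$$

Let $q\in\mathcal P$, and let $z(t)$ be the trajectory of $F_{\lambda(p)}$ issued from $q$. It stays in $\mathcal P$, and $\|z(t)-p\|\le e^{-\mu t}\|q-p\|$. Put $u(t)=\lambda(z(t))-\lambda(p)$, so that $u(t)\in Z$ and $u_i(t)\ge0$. Since $G(z)\lambda(z)=0$,

$$\dot z=-G(z)\lambda(p)=G(z)u,\qquad\sigma\|u\|\le\|\dot z\|\le L\|z-p\|.$$

As $G$ is Lipschitz, integration gives

$$q-p=-G(p)\int_0^\infty u(t)\,dt+O(\|q-p\|^2).$$

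The cone on the right of (7) is closed, and the claim follows.

*Step 2: the sample gradients.* Let $j\in S$ and $p\in\mathcal P_S$. By Lemma 1 and (7),

$$\nabla f_j(p,w)=G(p)\,u(p,w),\qquad u(p,w)\in Z,\quad u_i(p,w)\ge0.$$

The vector $u(p,w)$ is obtained from $\nabla f_j(p,w)$ by a deterministic linear map which is continuous in $p$. Let $e_j$ be the $j$th vertex of $\Delta$. Since $\nabla F_j(p)=G(p)(e_j-\lambda(p))$, we have $\mathbb E[u(p,W)]=e_j-\lambda(p)$, whose $i$th coordinate is zero. Thus $u_i(p,W)=0$ almost surely. By continuity and separability, for almost every $w$ this holds at all $p\in\mathcal P_S$. Fix such a $w$.

*Step 3: return to the face.* A solution of $\dot y=\nabla F_i(y)$ starting in $\mathcal P$ stays in $\mathcal P$ until it meets $\mathcal P_S$. To see this, suppose that a point $p'\in\mathcal P$ nearest to $y$ is outside $\mathcal P_S$. The numbers $\langle\nabla F_l(p'),y-p'\rangle$ are nonnegative and their $\lambda(p')$-weighted sum is zero. Since $\lambda_i(p')>0$, the one with $l=i$ vanishes. By (2),

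$$\frac d{ds}d(y,\mathcal P)^2=2\langle\nabla F_i(y)-\nabla F_i(p'),y-p'\rangle\le2L\,d(y,\mathcal P)^2.$$

Gronwall's lemma shows that $y$ cannot leave $\mathcal P$ at a point outside the closed set $\mathcal P_S$.

Now let $h=f_j(\cdot,w)$ and $p\in\mathcal P_S$. Let $y_t$ be the solution of $\dot y=\nabla F_i(y)$ starting from $\phi^h_t(p)\in\mathcal P$, and let $\tau_t\in[0,\infty]$ be its hitting time of $\mathcal P_S$. Suppose that $\tau_t\ge\eta t$ for some $\eta>0$ along a sequence $t\downarrow0$. Then $\mathcal P$ contains the points

$$y_t(\eta t)=p+t\big(-\nabla h(p)+\eta\nabla F_i(p)\big)+o(t).$$

Consequently $-G(p)\big[u(p,w)-\eta(e_i-\lambda(p))\big]\in T_{\mathcal P}(p)$. The bracket lies in $Z$ and has $i$th coordinate $-\eta$. This contradicts (7), because $G(p)$ is injective on $Z$.

Hence $\tau_t=o(t)$, and $y_t(\tau_t)=p-t\nabla h(p)+o(t)$ belongs to $\mathcal P_S$. Thus $-\nabla h(p)\in T_{\mathcal P_S}(p)$, and Lemma 1 concludes. □

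**Theorem 2.** *Assume the basic hypotheses, A1 and A2. Then almost surely*

$$\{x\in\mathbb R^n:\ \xi^\star(x,W)=0\}=\mathcal P.$$

*In particular, if the samples are strictly convex, almost every one-sample problem has exactly the Pareto set of the expected problem.*

**Proof.** Fix $w$ as in Propositions 1 and 2. By (5), $\xi^\star(x,w)\ne0$ outside $\mathcal P$.

For $s>0$ and $\lambda\in\Delta$, let $\psi_s(\lambda)$ be the minimizer of the $s\mu$-strongly convex function

$$\sum_j\lambda_j\big(f_j(\cdot,w)+sF_j\big).$$

The map $\psi_s$ is continuous. If $\lambda\in\Delta_S$, this function preserves $\mathcal P_S$, so $\psi_s(\lambda)\in\mathcal P_S$ by Lemma 1.

By Lemma 2, every $y\in\mathcal P$ equals $\psi_s(\lambda)$ for some $\lambda$. Therefore

$$\|\xi^\star(y,w)\|\le\Big\|\sum_j\lambda_j\nabla f_j(y,w)\Big\|\le s\max_j\|\nabla F_j(y)\|.$$

Letting $s\to0$ gives $\xi^\star(y,w)=0$. □

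**Remark 2.** With $S=\{j\}$, Proposition 2 gives $\nabla f_j(a_j,W)=0$ almost surely. The assumptions of Theorem 2 thus exclude additive gradient noise. They also exclude random translations of the objectives, such as those used to randomize the *MOP2* benchmark in Mercier et al. (2018).

#### 3.3.3. Linear convergence of *SMGDA*

The original convergence proofs control the distance to $\mathcal P$ and use decreasing steps. Theorem 2 shows that the sampled direction vanishes on $\mathcal P$, which allows a constant step and gives convergence of the iterates themselves.

**Theorem 3.** *Assume the basic hypotheses and A1–A3. Let $0<\epsilon_k\le c/(2L^2)$ with $\sum_k\epsilon_k=\infty$. With probability one, for every $X_0$, the sequence (3) converges to a point $X_\infty\in\mathcal P$, and*

$$\|X_k-X_\infty\|\le\frac{4L}{c}\,d(X_0,\mathcal P)\,\exp\Big(-\frac c4\sum_{l=1}^k\epsilon_l\Big),\qquad k\ge0.\tag{8}$$

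*The map $X_0\mapsto X_\infty$ is a continuous retraction of $\mathbb R^n$ onto $\mathcal P$.*

**Proof.** With probability one, all the samples $W_k$ satisfy (5), A3 and the conclusion of Theorem 2. For such a sample $w$, some convex combination of the gradients vanishes at $x^\perp$. Evaluating the same combination at $x$, and using the minimality of $\xi^\star$, we get

$$\|\xi^\star(x,w)\|\le L\,d(x,\mathcal P).$$

Write $d_k=d(X_k,\mathcal P)$. By (5),

$$d_k^2\le\|X_k-X_{k-1}^\perp\|^2\le(1-c\epsilon_k+L^2\epsilon_k^2)\,d_{k-1}^2\le(1-c\epsilon_k/2)\,d_{k-1}^2.$$

Hence $d_k\le(1-c\epsilon_k/4)d_{k-1}$, and

$$\|X_k-X_{k-1}\|\le L\epsilon_kd_{k-1}\le\frac{4L}c(d_{k-1}-d_k).$$

Summing proves convergence and (8).

Each $X_k$ is continuous in $X_0$, since $\xi^\star(\cdot,w)$ is continuous. The convergence is locally uniform by (8), and the points of $\mathcal P$ are fixed. □

**Remark 3.** If an initial point is within $r$ of a Pareto point $p$, then (8) with $k=0$ places the limit within $(1+4L/c)r$ of $p$. Under the assumptions of Theorem 3, independent runs from a fine set of initial points therefore cover the whole Pareto set.

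## 4. Illustrations: the admissible Pareto sets

The functions $\|x-a_j\|^2$ satisfy H5, and their Pareto set is the convex hull of the $a_j$. We now examine how far from this flat example the hypothesis allows one to go.

### 4.1. Two objectives

**Definition 2.** A $C^{1,1}$ arc is the image of a unit speed curve $\gamma:[0,\ell]\to\mathbb R^n$, $\ell>0$, with Lipschitz derivative. It has *strictly increasing chords* if

$$\theta(s,t)=\frac{\langle\gamma'(s),\gamma(t)-\gamma(s)\rangle}{t-s}>0\qquad\text{for all }s\ne t.$$

Each normal hyperplane then meets the arc only once, and a chord lengthens when either endpoint moves outward along the arc.

The idea of the next lemma is to prescribe a function and its gradient along a curve and then extend by convexity. It comes from Durand-Cartagena and Lemenant (2019), who realize smooth strongly self-contracted curves as gradient curves of convex functions. Here we need strong convexity and control of the condition number.

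**Lemma 3.** *Suppose that $\gamma'$ is $1$-Lipschitz and that $\theta(s,t)\ge1/(1+|t-s|)$. Then there are $g_1,g_2\in\mathcal F_{\mu,L}$, with $L/\mu\le122\,e^{12\ell}$, which preserve $\Gamma=\gamma([0,\ell])$ and have $\Gamma$ as their Pareto set.*

**Proof.** At $\gamma(s)$, prescribe the value $\cosh4s$ and the gradient $V(s)=4\sinh(4s)\gamma'(s)$. Put $u=|t-s|$ and

$$D=\cosh4t-\cosh4s-4\sinh(4s)\,\theta(s,t)\,(t-s).$$

If $t>s$, then $D\ge8u^2$ because $\theta\le1$. If $t<s$, put $v=4u$. Since $\sinh v\ge\theta v$,

$$D=\cosh4s\,(\cosh v-1)-\sinh4s\,(\sinh v-\theta v)\ge\cosh4s\,(e^{-v}-1+\theta v).$$

The inequality $1-e^{-v}\le v/(1+v/2)$ gives

$$e^{-v}-1+\theta v\ge\frac{4u}{1+u}-\frac{4u}{1+2u}\ge\frac{2u^2}{(1+\ell)^2}.$$

In both cases $D\ge\mu u^2$, with $\mu=2/(1+\ell)^2$.

Subtract $\frac\mu2\|x\|^2$ from the prescribed data. The left side in Theorem B is then at least $\frac\mu2u^2$, and the new gradient $V(s)-\mu\gamma(s)$ is $22e^{4\ell}$-Lipschitz in $s$. The theorem applies with $M=484e^{8\ell}/\mu$. Adding $\frac\mu2\|x\|^2$ back, we obtain $g_1\in\mathcal F_{\mu,M+\mu}$, and

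$$(M+\mu)/\mu=1+121(1+\ell)^4e^{8\ell}\le122\,e^{12\ell}.$$

The vector $-V(s)$ lies in $T_\Gamma(\gamma(s))$, so $g_1$ preserves $\Gamma$. The reversed arc gives $g_2$, with $\nabla g_2(\gamma(s))=-4\sinh(4\ell-4s)\gamma'(s)$. Every point of $\Gamma$ is Pareto stationary for this pair. By Lemma 1, every convex combination of $g_1$ and $g_2$ has its minimizer in $\Gamma$. □

**Theorem 4.** *A set with more than one point is the Pareto set of a problem with two objectives satisfying the basic hypotheses and A1 if and only if it is a $C^{1,1}$ arc with strictly increasing chords.*

**Proof.** *Necessity.* We have $a_1\ne a_2$. Two Pareto points with the same value of $F_2$ have the same value of $F_1$, and so coincide by strict convexity. Thus $F_2$ is injective on $\mathcal P$, with values in $[F_2(a_2),F_2(a_1)]$.

By Proposition 1 and Lemma 1, the trajectory of $F_2$ issued from $a_1$ stays in $\mathcal P$. It takes every value in $(F_2(a_2),F_2(a_1)]$, so its closure is $\mathcal P$. Its length is finite by (1). Let $\gamma$ be its unit speed parametrization.

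On $\mathcal P$ the two gradients have opposite directions and do not both vanish. Hence

$$\gamma'=\frac{\nabla F_1-\nabla F_2}{\|\nabla F_1-\nabla F_2\|},\qquad\nabla F_1=\|\nabla F_1\|\,\gamma',\qquad\nabla F_2=-\|\nabla F_2\|\,\gamma'.$$

The first formula shows that $\gamma'$ is Lipschitz up to both ends. For $t>s$, convexity gives

$$0>F_2(\gamma(t))-F_2(\gamma(s))\ge-\|\nabla F_2(\gamma(s))\|\,(t-s)\,\theta(s,t),$$

so $\theta(s,t)>0$. For $t<s$, the same argument applies to $F_1$.

*Sufficiency.* Let $\gamma'$ be $b$-Lipschitz, with $b>0$. Then $1-b|t-s|/2\le\theta\le1$. Thus $\theta$ extends continuously to the diagonal and has a minimum $\theta_0>0$. It follows that

$$\frac1\theta\le1+\frac{b\,|t-s|}{2\theta_0}.$$

After dilation by the factor $b/\theta_0$, the arc satisfies the assumptions of Lemma 3. By Lemma 1, the resulting deterministic pair satisfies H5, and so does the pair obtained by undoing the dilation. □

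For example, a circular arc is admissible exactly when it is shorter than a half circle. Rote (1994) proved that a plane curve with increasing chords is at most $2\pi/3$ times as long as the segment joining its ends. For $m=n=2$, the basic hypotheses and A1 therefore bound the length of the Pareto set by $\frac{2\pi}3\|a_1-a_2\|$, whatever the condition number.

### 4.2. Any number of objectives

Let $m\ge2$ and $\delta=\max_{i,j}\|a_i-a_j\|$. We write $\mathcal H^{m-1}$ for Hausdorff measure, $\phi^j_t$ for the flow of $F_j$, and $\phi^j_\infty$ for the constant map $a_j$.

**Theorem 5.** *Under the basic hypotheses, A1 and A2, the Pareto set is obtained by descending the objectives one after the other:*

$$\mathcal P=\big\{\phi^m_{t_m}\circ\dots\circ\phi^2_{t_2}(a_1):\ t_2,\dots,t_m\in[0,\infty]\big\}.\tag{9}$$

*Moreover,*

$$\mathcal H^{m-1}(\mathcal P)\le(m-1)!\,\Big(2+\sqrt{\tfrac12\log\kappa}\Big)^{m-1}\delta^{m-1}.\tag{10}$$

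*For each $m$ there is $\eta_m>0$ such that, for all large $\kappa$, there exist deterministic problems satisfying A1 with $L/\mu\le\kappa$ and A2:*

1. *one in dimension $O(m\log\kappa)$ which satisfies H5 and has $\mathcal H^{m-1}(\mathcal P)\ge\eta_m(\log\kappa)^{(m-1)/2}\delta^{m-1}$;*
2. *one in dimension $2(m-1)$, not subject to H5, which has $\mathcal H^{m-1}(\mathcal P)\ge\eta_m\kappa^{(m-1)/2}\delta^{m-1}$.*

**Proof.** *The parametrization.* Put $\psi(e_1)=a_1$. For $\lambda'\in\Delta_{\{1,\dots,j-1\}}$ and $r\in[0,1]$, define recursively

$$\psi\big((1-r)\lambda'+re_j\big)=\phi^j_{r/(1-r)}\big(\psi(\lambda')\big).$$

By (1), $\psi$ is continuous, including at $r=1$. By Proposition 2 and induction, $\psi(\Delta_S)\subset\mathcal P_S$ for every $S$. Lemma 2 gives (9).

*The length of one trajectory.* Consider a trajectory $z$ of $F\in\mathcal F_{\mu,L}$, with speed $v$, starting at distance $R$ from the minimizer $a$. Its length is at most $\Lambda R$, where $\Lambda=2+\sqrt{\frac12\log\kappa}$. This order was obtained for quadratics by Gupta, Balakrishnan, and Ramdas (2021). In general it follows from the classical energy estimate (Brezis, 1973), and we claim no novelty for it. Convexity gives

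$$\frac d{dt}\Big[t\,(F(z)-F(a))+\tfrac12\|z-a\|^2\Big]\le-tv^2.$$

Hence $\int_0^\infty tv^2\,dt\le R^2/2$, and $v(t)\le R/t$ because $v$ is nonincreasing. The interval $[0,1/L]$ contributes at most $R$ to the length, since $v\le LR$. The interval $[1/L,1/\mu]$ contributes at most $R\sqrt{\frac12\log\kappa}$, by the Cauchy–Schwarz inequality. The remainder contributes at most $v(1/\mu)/\mu\le R$, by (1).

*The volume.* Let $z_1=a_1$ and $z_j=\phi^j_{t_j}(z_{j-1})$. The flow of $F_j$ does not increase the distance to $a_j$, so by induction $\|z_{j-1}-a_j\|\le(j-1)\delta$.

The map $(t_2,\dots,t_m)\mapsto z_m$ is Lipschitz on $[0,\infty)^{m-1}$. Since the later flows are nonexpansive, its partial derivative in $t_j$ has norm at most $\|\nabla F_j(z_j)\|$, a quantity which depends only on $t_2,\dots,t_j$. Its Jacobian is therefore at most $\prod_{j\ge2}\|\nabla F_j(z_j)\|$.

We apply the area formula and integrate successively in $t_m,\dots,t_2$. The integral in $t_j$ is at most $\Lambda(j-1)\delta$. The points of (9) with some $t_j=\infty$ lie in finitely many Lipschitz images of sets of dimension at most $m-2$, and have measure zero. This proves (10).

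*From two objectives to $m$.* Let $g_1,g_2\in\mathcal F_{\mu,L}$ have distinct minimizers $b_1,b_2$. Suppose that their Pareto set is an arc $\gamma$ of finite length $\ell$, run at unit speed from $b_1$ to $b_2$. On a product of $m-1$ copies of the space, put

$$F_j(x^1,\dots,x^{m-1})=\sum_{l<j}g_2(x^l)+\sum_{l\ge j}g_1(x^l),\qquad j=1,\dots,m.$$

These functions belong to $\mathcal F_{\mu,L}$. In $F_\lambda$, block $l$ gives the weight $\sum_{j>l}\lambda_j$ to $g_2$. These weights range over all nonincreasing sequences in $[0,1]$, so

$$\mathcal P=\{(\gamma(s_1),\dots,\gamma(s_{m-1})):\ \ell\ge s_1\ge\dots\ge s_{m-1}\ge0\}.$$

Thus $\mathcal H^{m-1}(\mathcal P)=\ell^{m-1}/(m-1)!$, while $\delta=\sqrt{m-1}\,\|b_1-b_2\|$. Assumption A2 holds because on $\mathcal P$ the vector $\nabla F_{j+1}-\nabla F_j$ is nonzero and supported in block $j$.

If $g_1$ and $g_2$ preserve the arc, then $F_j$ preserves $\mathcal P$. Indeed, two blocks driven by the same function cannot overtake each other, while $s_{j-1}$ increases and $s_j$ decreases. In that case H5 holds by Lemma 1. It remains to make $\ell/\|b_1-b_2\|$ large.

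*A pair satisfying H5.* Let $\mathbf e_1,\dots,\mathbf e_{N+1}$ be the standard basis of $\mathbb R^{N+1}$. Join $N$ quarter circles by setting

$$\gamma'\big((i-1)\tfrac\pi2+r\big)=\cos r\,\mathbf e_i+\sin r\,\mathbf e_{i+1},\qquad0\le r\le\tfrac\pi2,\quad1\le i\le N.$$

Then $\gamma'$ is a unit speed curve on the sphere, with nonnegative coordinates. The product $\langle\gamma'(s),\gamma'(t)\rangle$ is thus nonnegative, and is at least $\cos u$ when $u=|t-s|\le\pi/2$. Integrating,

$$u\,\theta(s,t)\ge\sin\big(\min(u,\pi/2)\big)\ge\frac u{1+u}.$$

Lemma 3 applies with $\ell=N\pi/2$ and gives $L/\mu\le122\,e^{6\pi N}$. The ends of the arc are at distance $\sqrt{4N-2}$, so $\ell/\|b_1-b_2\|\ge\pi\sqrt N/4$. Taking $N=\lfloor\log(\kappa/122)/(6\pi)\rfloor$ proves assertion 1.

*A pair without H5.* For $T\ge1$, consider on $\mathbb R^2$

$$g_\pm(x,y)=\frac12\Big(x\mp\Big(1-\frac yT\Big)\Big)^2+\frac{y^2}{2T^2}.$$

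The Hessians have trace at most $3$ and determinant $T^{-2}$, so we may take $L/\mu=9T^2$. The minimizers are $(\pm1,0)$, and the minimizer of the sum is $(0,T/2)$. The Pareto arc is smooth and has length at least $T$. Taking $T=\sqrt\kappa/3$ proves assertion 2. □

### 4.3. A problem with four objectives

We finally show that A2 cannot be removed from Theorem 2. In $\mathbb R^2$, let

$$a_1=(-1,0),\qquad a_2=(0,0),\qquad a_3=(1,0),\qquad a_4=(0,1),$$

and let $W=\pm\frac12$ with equal probabilities. Let $\beta\ge0$ be a smooth function supported in the disc of radius $\frac18$ about $y=(\frac14,0)$, with $\beta(y)>0$. Define

$$\begin{aligned}f_1&=\tfrac12\|x-a_1\|^2-x_2\,\beta(x_1,x_2),&f_2&=\tfrac12\|x-(W,0)\|^2,\\f_3&=\tfrac12\|x-a_3\|^2-x_2\,\beta(-x_1,x_2),&f_4&=\tfrac12\|x-a_4\|^2.\end{aligned}$$

We take $\beta$ small enough in $C^2$ norm for all samples to belong to $\mathcal F_{1/2,2}$.

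Let $K$ be the triangle with vertices $a_1,a_3,a_4$. The unperturbed quadratics preserve $K$. On the boundary of $K$, the perturbations only add an upward vector to the negative gradient, and only inside the bottom edge. All samples therefore preserve $K$, and $\mathcal P\subset K$ by Lemma 1.

On the left half of $K$, the gradients of $F_1,F_2,F_4$ are $x-a_1$, $x-a_2$, $x-a_4$, so every point there is Pareto stationary. The same holds on the right half with $F_2,F_3,F_4$. Hence $\mathcal P=K$, and the basic hypotheses, A1 and A3 hold.

For $W=\frac12$, the four gradients at $y\in\mathcal P$ are

$$\big(\tfrac54,-\beta(y)\big),\qquad\big(-\tfrac14,0\big),\qquad\big(-\tfrac34,0\big),\qquad\big(\tfrac14,-1\big).$$

In a vanishing convex combination, the second coordinate forces the first and last weights to be zero. The first coordinate is then negative, a contradiction. The case $W=-\frac12$ is symmetric.

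Every sample thus has a Pareto set strictly smaller than $\mathcal P$. By Theorem 1, each sample nevertheless recovers the whole triangle through the inclusion (6).

## 5. Conclusions

In this article, we have determined what the nearest Pareto point hypothesis implies for convex differentiable problems with a compact Pareto set: almost every sample contains the whole solution. With smooth strongly convex expected objectives and the rank condition, the Pareto set is the stationary set of that sample. If the sample gradients are also uniformly Lipschitz, *SMGDA* converges linearly to a single point. The hypothesis is thus a multiobjective counterpart of interpolation. It does not force the Pareto set to be flat, but under the assumptions of Section 4 it imposes increasing chords for two objectives and a volume polylogarithmic in the condition number.

We have not settled whether the rank condition is needed in Theorem 2 for three objectives, nor whether the step bound $c/(2L^2)$ in Theorem 3 has the best order.
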